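\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Sharp Analysis of Kinetic Langevin Monte Carlo\\
with the Exponential Integrator at Every Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinetic Langevin Monte Carlo with the exponential integrator is a standard sampler for
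potentials on $\R^d$ whose Hessian lies between $\alpha$ and $\beta=\kappa\alpha$. Its
parameters are a step size $h$, a friction $\gamma$ and an inverse mass $\eta$. Kim, Gruffaz,
Park and Durmus proved contraction and bias bounds that survive the overdamped limit, but
these require $\gamma^2\gtrsim\eta\beta$ and are not tight. We find the sharp threshold for
contraction, and then give an analysis with no restriction on the friction. With
$\tau=\eta h/\gamma$, the single condition $\beta\tau\le 2-\theta$ implies that the asymptotic
bias is $\mathrm{O}_\theta(\beta^2\tau^2d)$ in relative entropy and
$\mathrm{O}_\theta(\beta\tau\sqrt{d/\alpha})$ in Wasserstein distance, and that the error
falls to this level geometrically fast. One non-Gaussian potential attains both bounds at all
frictions. As a consequence, we determine the worst-case sampling complexity at every friction
up to universal constants. From initial relative entropy $H_0$, it is
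$\max\{1,\eta\alpha/\gamma^2\}\,\kappa\sqrt d\,\epsilon^{-1}\log(H_0/\epsilon^2)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $U:\R^d\to\R$ be a potential and let $\nu\propto e^{-U}$ be the distribution to be
sampled. Given a friction $\gamma>0$, an inverse mass $\eta>0$ and a Brownian motion $B$, the
kinetic Langevin dynamics
\begin{equation}\label{eq:kld}
\mathrm dX_t=V_t\dd t,\qquad
\mathrm dV_t=-\eta\nabla U(X_t)\dd t-\gamma V_t\dd t+\sqrt{2\gamma\eta}\dd B_t
\end{equation}
leaves $\pi=\nu\otimes\mathrm N(0,\eta I)$ invariant. Freezing the force on each interval of
length $h$ and solving the remaining linear equation gives the stochastic exponential Euler
scheme, or exponential integrator. We call the resulting chain kinetic Langevin Monte Carlo
(KLMC). Its stationary distribution $\pi_h$ differs from $\pi$. One would like to know for
which parameters the chain converges, how large the bias is, and how many steps a given
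accuracy costs.

Assume $\alpha I\preceq\nabla^2U\preceq\beta I$, and put $\kappa=\beta/\alpha$ and
$\tau=\eta h/\gamma$. The synchronous coupling analysis of Cheng et al.~\cite{CCBJ} was refined
in \cite{DRD,SSZ}, giving $\widetilde{\mathrm O}(\kappa^{3/2}\sqrt d/\epsilon)$ steps for
Wasserstein accuracy $\epsilon/\sqrt\alpha$; see \cite{ACZ} for relative entropy. Kim, Gruffaz,
Park and Durmus~\cite{KGPD} extended the analysis to the overdamped regime. They prove a
contraction when
\begin{equation}\label{eq:old}
\eta\Big(\frac23\,\frac{h}{\gamma(1-e^{-2\gamma h})}+\frac{3}{2\gamma^2}\Big)\le\frac1\beta ,
\end{equation}
and, under a slightly stronger condition, a Wasserstein bias bound of order
\begin{equation}\label{eq:oldbias}
\kappa\sqrt d\,\min\{\sqrt\eta\,h,\sqrt\tau\}.
\end{equation}
They interpret the change of scaling in \eqref{eq:oldbias} as a phase transition near
$\gamma h=1.69$, and leave open whether the dependence on $\kappa$ can be improved.

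Two later developments suggest that neither \eqref{eq:old} nor \eqref{eq:oldbias} is final.
First, Pedrotti and Whalley~\cite{PW} proved that overdamped Langevin Monte Carlo (LMC) with
step size $\tau\le1/\beta$ has Wasserstein bias at most $6\beta\tau\sqrt{d/\alpha}$. LMC is the
limit of KLMC as $\gamma\to\infty$ with $\tau$ fixed, and their proof uses the reversibility
and contractivity available in that limit. Chen, Chewi, Lu and Zhang~\cite{CCLZ} obtained
better rates in $d$ and $\epsilon$ for midpoint schemes, with $\gamma^2=4\eta\beta$ in the
kinetic case. Second, Lu~\cite{Lu} proved sharp entropy decay for \eqref{eq:kld} at frictions
where synchronous coupling fails, by adding an optimal transport corrector to the entropy; see
also \cite{LL}. Bou-Rabee~\cite{BR} carried this argument over to the OBABO splitting, at
$\gamma^2=4\eta\alpha$ and with a Lipschitz Hessian.

This paper gives matching upper and lower bounds for the exponential integrator at all
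frictions, under the Hessian bounds alone.
\begin{itemize}
\item Section~\ref{sec:conv}: We weaken \eqref{eq:old} to
$\eta(\frac h{2\gamma}+\frac1{\gamma^2})<\frac1\beta$. This is the exact threshold for
contraction in a weighted norm at all condition numbers (Theorem~\ref{thm:contr}).
\item Section~\ref{sec:bias}: Our main result, Theorem~\ref{thm:main}, drops the term
$1/\gamma^2$ altogether. For $\beta\tau<2$ and any friction, it gives geometric convergence up
to a bias of order $\beta^2\tau^2d$ in relative entropy and $\beta\tau\sqrt{d/\alpha}$ in
Wasserstein distance. Both orders are attained at every friction (Theorem~\ref{thm:lower}).
\item Section~\ref{sec:compl}: We determine the worst-case number of steps for each
$(\gamma,\eta)$, including the logarithm (Theorem~\ref{thm:compl}). Every
$\gamma\ge\sqrt{\eta\alpha}$ is optimal up to constants, and no choice of parameters beats
$\kappa\sqrt d/\epsilon$.
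\end{itemize}
Section~\ref{sec:disc} discusses consequences and limitations. All proofs are in
Section~\ref{sec:proofs}.

\section{Preliminaries}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\mathcal P_2$ for the distributions with a finite
second moment, and $\W_2$, $\TV$, $\KL$ for the Wasserstein-2 distance, the total variation
distance and the relative entropy. A random vector appearing in one of these stands for its
law. The position marginal of a distribution $\mu$ on $\R^{2d}$ is $\mu^X$. The standard
Gaussian on $\R^d$ is $\varphi$, with density $\exp(-(|v|^2+c_d)/2)$. Differential entropy is
denoted by $\cS$. Unless stated otherwise, $c$ and $C$ are positive universal constants that
may change from line to line.

\subsection{The Exponential Integrator}
One step from $Z_0=(X_0,V_0)$ solves \eqref{eq:kld} on $[0,h]$ with $\nabla U(X_t)$ replaced
by $\nabla U(X_0)$. The solution $Z_t=(X_t,V_t)$ is
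\begin{equation}\label{eq:step}
\begin{split}
X_t&=X_0+\frac{1-e^{-\gamma t}}{\gamma}V_0
-\eta\,\frac{\gamma t-1+e^{-\gamma t}}{\gamma^2}\nabla U(X_0)+N^X_t,\\
V_t&=e^{-\gamma t}V_0-\eta\,\frac{1-e^{-\gamma t}}{\gamma}\nabla U(X_0)+N^V_t .
\end{split}
\end{equation}
Here $N_t=(N_t^X,N_t^V)$ is a centered Gaussian vector, independent of $Z_0$ and
non-degenerate for $t>0$. The coordinates of $N_t^X$ have variance
$\eta\gamma^{-2}(2\gamma t-3+4e^{-\gamma t}-e^{-2\gamma t})$, and those of $N_t^V$ have
variance $\eta(1-e^{-2\gamma t})$. Let $K$ be the kernel taking $Z_0$ to $Z_h$, and let
$\mu_n=\mu K^n$.

\subsection{Assumptions on the Potential}
We use the same hypothesis as \cite{KGPD}.
\begin{assumption}\label{ass}
$U$ is twice differentiable, and $\alpha I\preceq\nabla^2U\preceq\beta I$ with
$0<\alpha\le\beta<\infty$.
\end{assumption}

\subsection{Parametrization}\label{sec:param}
Set
\[
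\zeta=\gamma h,\qquad \delta=e^{-\zeta},\qquad \sigma=\frac{\eta}{\gamma^2},\qquad
\tau=\frac{\eta h}{\gamma}=\zeta\sigma,\qquad \rho=\min\{\alpha\tau,\zeta\}.
\]
The parameter $\tau$ plays the role of the LMC step size, because
\begin{equation}\label{eq:sum}
X_h+V_h/\gamma=X_0+V_0/\gamma-\tau\nabla U(X_0)+\sqrt{2\eta/\gamma}\,B_h .
\end{equation}
The change of variables $(x,v,t)\mapsto(\sqrt\beta\,x,\,v/\sqrt\eta,\,\sqrt{\beta\eta}\,t)$
reduces the problem to $\beta=\eta=1$. It preserves $\zeta$, $\alpha\tau$, $\beta\tau$ and all
the statements below. By \emph{normalized units} we mean $\beta=\eta=1$ and, after a
translation, $\min U=U(0)=0$.

\subsection{Weighted Norms}
For $b^2<a$, let $\W_{a,b}$ be the Wasserstein-2 distance on $\R^{2d}$ for the norm
$\|(x,v)\|_{a,b}^2=|x|^2+2b\ip xv+a|v|^2$. We write $\W_\gamma$ for the choice $a=4/\gamma^2$,
$b=1/\gamma$ of \cite{KGPD}. We write $\W_*$ for the choice that gives
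\[
\|(x,v)\|_*^2=|x+v/\gamma|^2+\frac{\zeta}{1-\delta}\,|v/\gamma|^2 .
\]

\section{Main Results}

\subsection{Convergence to Stationarity}\label{sec:conv}
We first determine how far the contraction approach can go. Put
\[
q=\beta\eta\Big(\frac{h}{2\gamma}+\frac1{\gamma^2}\Big)=\beta\Big(\frac\tau2+\sigma\Big).
\]

\begin{theorem}\label{thm:contr}
Under Assumption~\ref{ass}, if $q<1$, then for all $\mu,\mu'\in\mathcal P_2$ and $n\ge0$,
\[
\W_*(\mu K^n,\mu'K^n)^2\le(1-c_*)^n\,\W_*(\mu,\mu')^2,\qquad
c_*=(1-q)\frac{2\alpha\beta}{\alpha+\beta}\,\tau .
\]
Conversely, fix $h,\gamma,\eta,\beta$ with $q>1$. For all sufficiently small $\alpha>0$, there
is no $\W_{a,b}$ in which $K$ is non-expansive for both $U=\alpha|x|^2/2$ and $U=\beta|x|^2/2$.
\end{theorem}
\begin{proof} See Section~\ref{sec:pcontr}. \end{proof}

Condition \eqref{eq:old} implies $q\le3/4$. The condition $q<1$ becomes the LMC stability
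condition $\beta\tau<2$ as $\gamma\to\infty$. As $h\to0$ it becomes $\gamma^2>\eta\beta$, which
agrees with the continuous-time threshold of Monmarch\'e~\cite{Mon} as $\alpha\to0$. Lower
frictions therefore need a different method.

\subsection{Asymptotic Bias}\label{sec:bias}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\theta\in(0,1]$, and let $h,\gamma,\eta>0$ satisfy
$\beta\tau\le2-\theta$. There are $c,C>0$, depending only on $\theta$, with the following
properties.
\begin{enumerate}
\item[(i)] $K$ has a unique stationary distribution $\pi_h$, $\mu_n\to\pi_h$ in total
variation for every $\mu$, and
\[
\tfrac\alpha2\,\W_2(\pi_h^X,\nu)^2\;\le\;\KL(\pi_h\|\pi)\;\le\;C\beta^2\tau^2d .
\]
\item[(ii)] Let $\KL(\mu\|\pi)<\infty$, $n\ge0$ and $M=\lceil1/\rho\rceil$. Each of
\[
\alpha\W_2(\mu_n^X,\nu)^2,\quad
\min\{\alpha,\gamma^2/\eta\}\,\W_\gamma(\mu_n,\pi)^2,\quad
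\TV(\mu_n,\pi)^2,\quad
\frac1M\sum_{k=n}^{n+M-1}\KL(\mu_k\|\pi)
\]
is at most $C\big(e^{-c\rho n}\,\KL(\mu\|\pi)+\beta^2\tau^2d\big)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{sec:pmain}. \end{proof}

Any $\mu\in\mathcal P_2$ has finite relative entropy after one step, so (ii) applies to
$\mu K$. The constant $2$ cannot be increased. Indeed, for fixed $\beta\tau>2$ and
$U=\beta|x|^2/2$, the determinant in \eqref{eq:char} below exceeds $1$ when $\zeta$ is small,
and the chain is unstable.

Under \eqref{eq:old} we have $\gamma^2\ge\eta\alpha$. Taking $\mu=\pi_h$ in (ii) then gives
\[
\W_\gamma(\pi_h,\pi)\le C\beta\tau\sqrt{d/\alpha}.
\]
This is smaller than \eqref{eq:oldbias} by a factor of order $\sqrt{\kappa/q}$, which is at
least $\sqrt\kappa$ and is unbounded even for fixed $\kappa$. It is also the order found in
\cite{PW} for the limit $\gamma=\infty$. The next result shows that no further improvement is
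possible at any friction.

\begin{theorem}\label{thm:lower}
There is a universal $c_0\in(0,1]$ with the following property. For $d\ge2$ and
$\beta\ge4\alpha$, there is a smooth $U$ satisfying Assumption~\ref{ass} such that, for all
$h,\gamma,\eta>0$ with $\beta\tau\le c_0$,
\[
\W_2(\pi_h^X,\nu)\ge\Big|\int x\dd\pi_h^X-\int x\dd\nu\Big|\ge c_0\,\beta\tau\sqrt{d/\alpha}.
\]
In particular, $\KL(\pi_h\|\pi)\ge\frac12c_0^2\beta^2\tau^2d$.
\end{theorem}
\begin{proof} See Section~\ref{sec:plower}. \end{proof}

\subsection{Sampling Complexity}\label{sec:compl}
Fix $d,\alpha,\beta$, an accuracy $\epsilon$ and a bound $H_0$. Let $n_*(h,\gamma,\eta)$ be the
least integer, possibly infinite, such that $\sqrt\alpha\,\W_2(\mu_n^X,\nu)\le\epsilon$ for all
$n\ge n_*$, all $U$ satisfying Assumption~\ref{ass}, and all $\mu$ with $\KL(\mu\|\pi)\le H_0$.

\begin{theorem}\label{thm:compl}
There is a universal $\kappa_0$ such that, if $d\ge2$, $\kappa\ge\kappa_0$,
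$0<\epsilon\le\sqrt d$ and $H_0\ge2\epsilon^2$, then for all $\gamma,\eta>0$,
\[
\inf_{h>0}n_*(h,\gamma,\eta)\;\asymp\;
\max\Big\{1,\frac{\eta\alpha}{\gamma^2}\Big\}\,\frac{\kappa\sqrt d}{\epsilon}\,
\log\frac{H_0}{\epsilon^2},
\]
with universal implied constants. The upper bound holds for all $d$ and $\kappa$, with
$h=c\gamma\epsilon/(\eta\beta\sqrt d)$.
\end{theorem}
\begin{proof} See Section~\ref{sec:pcompl}. \end{proof}

The usual start $\mathrm N(\arg\min U,I/\beta)\otimes\mathrm N(0,\eta I)$ has relative entropy
at most $\frac d2\log\kappa$. For $\gamma\ge\sqrt{\eta\alpha}$, the upper bound thus saves a
factor $\sqrt\kappa$ over \cite{DRD,SSZ,KGPD}, up to logarithms.

\section{Discussions}\label{sec:disc}
For small $\beta\tau$, the worst-case bias depends on $(h,\gamma,\eta)$ only through $\tau$,
up to constants. In Wasserstein distance it is linear in $h$ on both sides of $\gamma h=1.69$.
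The transition in \eqref{eq:oldbias} therefore belongs to that bound and not to the worst-case
bias. Moreover, LMC already needs only $\widetilde{\mathrm O}(\kappa\sqrt d/\epsilon)$ steps
\cite{PW}. By Theorem~\ref{thm:compl}, momentum brings no worst-case gain with this
integrator. The diffusion is fastest at $\gamma\asymp\sqrt{\eta\alpha}$, but the smaller step
size needed there cancels the gain.

Some limitations remain. We have not optimized or tracked the universal constants. For
$q\ge1$, our rate describes the approach to $\pi$ up to the bias, while convergence to $\pi_h$
itself is only qualitative. The non-asymptotic entropy bound is averaged over a window of
iterates, whereas the Wasserstein and total variation bounds hold for each iterate. Finally,
the lower bounds concern this integrator with constant parameters. Other schemes do better in
$d$ and $\epsilon$ \cite{CCLZ}.

\section{Proofs}\label{sec:proofs}

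\subsection{Wasserstein Contraction Analysis}\label{sec:pcontr}
The threshold $q=1$ is suggested by the circle criterion of control theory; see \cite{LRP} for
the use of such criteria in optimization. The proof of Theorem~\ref{thm:contr} is a direct
computation.

Run two copies of \eqref{eq:step} with the same noise. Let $x$, $\gamma u$ and $g$ be the
initial differences of their positions, velocities and gradients. Put $y=x+u$,
$p=u+\sigma g$ and $w=\zeta/(1-\delta)$. After one step,
\begin{equation}\label{eq:diff}
y'=y-\tau g,\qquad u'=\delta u-(1-\delta)\sigma g .
\end{equation}
Since $\tau=\zeta\sigma$, expanding the squares gives
\begin{align*}
|y'|^2-|y|^2&=-2\tau\ip gx+\tau^2|g|^2+\zeta\big(|u|^2+\sigma^2|g|^2-|p|^2\big),\\
w(|u'|^2-|u|^2)&=\zeta\big(-|u|^2+\sigma^2|g|^2-\delta|p|^2\big).
\end{align*}
We have $|g|^2\le\beta\ip gx$ and $\ip gx\ge\alpha|x|^2$. Hence the squared distance
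$Q=|y|^2+w|u|^2$ satisfies
\[
Q-Q'=2\tau\Big(\ip gx-\frac q\beta|g|^2\Big)+\zeta(1+\delta)|p|^2
\ge2(1-q)\alpha\tau|x|^2+\zeta|p|^2 .
\]
Next, $\delta(1+\zeta)\le1$ gives $w\le1+\zeta$. Also $(2+\zeta)\sigma=2q/\beta$. Therefore
\[
|x-\sigma g|^2+w\sigma^2|g|^2\le|x|^2-2\sigma\Big(\ip gx-\frac q\beta|g|^2\Big)\le|x|^2 .
\]
Since $(y,u)=(x-\sigma g,-\sigma g)+(p,p)$, it follows that
$\sqrt Q\le|x|+\sqrt{2+\zeta}\,|p|$. By Cauchy--Schwarz and $4q(1-q)\le1$,
\[
Q\le\Big(\frac1{2(1-q)\alpha\tau}+\frac{2q}{\beta\tau}\Big)(Q-Q')\le\frac{Q-Q'}{c_*}.
\]
Iterating from an optimal coupling proves the contraction.

For the converse, note that $K(z,\cdot)$ and $K(z',\cdot)$ are translates of each other, so
their distance is the norm of the difference of their means. Suppose suitable norms exist
along a sequence $\alpha\to0$. Restrict them to one coordinate pair, normalize their traces,
and pass to a limit. This gives a nonzero positive semidefinite form
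$G_1y^2+2G_2yu+G_3u^2$ that does not increase under \eqref{eq:diff}, both for $g=0$ and for
$g=\beta x$. The case $g=0$ forces $G_2=0$. Now let $g=\beta x$. At $(x,u)=(1,-\sigma\beta)$ we
have $u'=u$ and $y'^2-y^2=2\beta\tau(q-1)>0$, so $G_1=0$. At $(x,u)=(1,0)$ we have $u'\ne0$,
so $G_3=0$. This is a contradiction. \qed

\subsection{Asymptotic Bias Analysis}\label{sec:pbias}
From here on we work in normalized units. We use freely the chain rule, convexity, lower
semicontinuity and data processing inequality for relative entropy, and the Donsker--Varadhan
inequality $\E f(Z)\le\KL(Z\|m)+\log\int e^f\dd m$. Lower semicontinuity implies that $\cS$ is
upper semicontinuous under $L^2$ convergence. We also need three facts from optimal transport.

\textbf{(F1)} \cite[Thms.~2.12 and 5.15]{Vil} If $Z\in L^2$ has a density, its optimal
coupling with $\nu$ is unique and is given by $Y=\nabla\phi(Z)$ with $\phi$ convex. We call $Y$
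the \emph{partner} of $Z$. Conversely, every square-integrable pair $(A,\nabla\phi(A))$ with
$\phi$ convex is optimally coupled. The map $s\mapsto\cS(Y+s(Z-Y))$ is concave on $[0,1]$.

If $Z_n\to Z$ in $L^2$ and all have densities, then the partners satisfy $Y_n\to Y$ in $L^2$.
Indeed, in any limit in law of $(Z_n,Y_n,Y)$, the last two components are both optimally
coupled with the first \cite[Prop.~7.1.3]{AGS}, so they coincide. Thus $Y_n-Y\to0$ in
probability, and also in $L^2$ because $Y_n\sim\nu$.

\textbf{(F2)} (See \cite{CE}.) If $\KL(Z\|\nu)<\infty$ and $Y$ is the partner of $Z$, then
\[
\alpha\,\E|Z-Y|^2\le2\KL(Z\|\nu),\qquad \E|\nabla U(Z)-\nabla U(Y)|^2\le2\KL(Z\|\nu).
\]
To see this, put $Y_s=Y+s(Z-Y)$. The concavity in (F1) gives
\[
0\le\KL(Y_s\|\nu)\le s\KL(Z\|\nu)+\E[U(Y_s)-(1-s)U(Y)-sU(Z)].
\]
Divide by $s$ and let $s\to0$ to get $\E[U(Z)-U(Y)-\ip{\nabla U(Y)}{Z-Y}]\le\KL(Z\|\nu)$. The
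bracket dominates both $\frac\alpha2|Z-Y|^2$ and $\frac12|\nabla U(Z)-\nabla U(Y)|^2$. The
first bound is Talagrand's inequality and needs only strong convexity. In particular,
$|\E V|^2\le\W_2(V,\varphi)^2\le2\KL(V\|\varphi)$.

\textbf{(F3)} \cite[Thm.~1.1]{Fat} If $A$ is centered, then
$\W_2(A,A')^2\le2\KL(A\|\varphi)+2\KL(A'\|\varphi)$ for every $A'$. When $(A,A')$ is
square-integrable and optimally coupled, this reads $\E\ip A{A'}\ge\cS(A)+\cS(A')-c_d$.

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}
Let $(X,V)\sim\mu$ have finite relative entropy, and let $Y$ be the partner of $X$. Define
\begin{gather*}
H=\KL(\mu\|\pi),\qquad H_X=\KL(X\|\nu),\qquad H_V=H-H_X=\E\,\KL(\mathrm{Law}(V|X)\|\varphi),\\
F=\tfrac12\E|X-Y|^2,\qquad J=\E\ip{X-Y}{V}.
\end{gather*}
The functional $J$ is the corrector of Lu~\cite{Lu}. Run \eqref{eq:step} from $Z_0\sim\mu$, and
write $H(t),F(t),\dots$ for these quantities at $Z_t$. Let $Y_t$ be the partner of $X_t$.
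Freezing the force produces two error terms,
\[
D(t)=\E|X_t-X_0|^2,\qquad
R(t)=\E\big[\ip{\nabla U(X_0)}{Y_t-X_t}+U(X_t)-U(Y_t)\big].
\]

\begin{lemma}\label{lem:ent}
$H$ is finite and continuous on $[0,h]$. For $0\le s\le h$,
\[
H(h)\le H(s)+\int_s^h\Big(-\gamma H_V+\frac{D}{2\gamma}\Big)\dd t .
\]
\end{lemma}

\begin{lemma}\label{lem:evi}
The function $P=F+J/\gamma$ satisfies
$P(h)\le P(0)+\gamma^{-1}\int_0^h(3H_V-H+R)\dd t$.
\end{lemma}

Lemma~\ref{lem:ent} is the usual interpolation estimate, as in \cite{VW}. For the exact
dynamics, inequalities like Lemma~\ref{lem:evi} are due to Lu~\cite{Lu}; see also \cite{LL}
and, for the Hamiltonian flow, \cite{MSWW}. We give a proof through (F3) that needs no
regularity of the transport maps.

For the exact dynamics, convexity would give $R\le0$. The main difficulty is to control $R$
for the frozen force. Cauchy--Schwarz gives $R\le\sqrt{2DH/\alpha}$, which loses a factor
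depending on $\kappa$ unless $\gamma^2\lesssim\alpha$. The next lemma gives a bound that does
not involve $\alpha$. Write $T_r(x,\xi)=x+r\xi-\frac{r^2}2\nabla U(x)$.

\begin{lemma}\label{lem:key}
There is a universal $C_0\ge1$ with the following property. Let $0<r\le s\le\frac12$ and
$\KL((X,\xi)\|\pi)\le H<\infty$. Then $X'=T_r(X,\xi)$ has a density, and its partner $Y$
satisfies
\[
\E\big[\ip{\nabla U(X)}{Y-X'}+U(X')-U(Y)\big]\le C_0\big(sH+r^4d/s\big).
\]
\end{lemma}

The three lemmas are proved in the following subsections. We now deduce the theorem.

\emph{Step 1: a Lyapunov functional.} Let a bar denote the average over $[0,h]$. The first two
lemmas give
\begin{align*}
P(h)&\le P(0)+\tau(3\bar H_V-\bar H+\bar R),\\
H(h)&\le H(0)-\zeta\bar H_V+\tfrac\tau2\bar D,\\
H(h)&\le\bar H+\tfrac\tau2\bar D .
\end{align*}
Put $\omega=3\gamma^{-2}+\tau$ and $\cL=P+\omega H$. Adding the three lines with weights $1$,
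$3\gamma^{-2}$ and $\tau$, and writing $H=H(0)$, yields
\begin{equation}\label{eq:lyap}
\cL(\mu K)\le\cL(\mu)-\tau H+\tau\bar R+\tfrac12\tau\omega\bar D .
\end{equation}
Since $Y$ is a function of $X$, (F2) gives
$|J|/\gamma\le2\sqrt{FH_V}/\gamma\le F/2+2H/\gamma^2$, as well as $F\le H/\alpha$. Moreover
$\tau\le2$ and $\tau/\rho=\max\{\alpha^{-1},\gamma^{-2}\}\ge1$. Hence
\begin{equation}\label{eq:equiv}
F/2+H/\gamma^2\le\cL\le9(\tau/\rho)H .
\end{equation}
In the rest of this proof, constants may depend on $\theta$. Steps 2 and 3 construct a
functional $\cL_*\ge\cL$ with
\begin{equation}\label{eq:goal}
\cL_*(\mu)\le C\frac\tau\rho(H+\tau^2d),\qquad
\cL_*(\mu K)\le\cL_*(\mu)-\frac\tau2H+C\tau^3d .
\end{equation}

\emph{Step 2: small $\tau$.} For $t\in(0,h]$, define $r_t>0$ and $\xi_t$ by
\[
r_t^2=\frac{2(\gamma t-1+e^{-\gamma t})}{\gamma^2},\qquad
r_t\xi_t=\frac{1-e^{-\gamma t}}{\gamma}V_0+N_t^X .
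\]
By the formula for the variance of $N_t^X$, the kernel taking $V_0$ to $\xi_t$ preserves
$\varphi$. Therefore \eqref{eq:step} and data processing give
\begin{equation}\label{eq:ula}
X_t=T_{r_t}(X_0,\xi_t),\qquad \KL((X_0,\xi_t)\|\pi)\le H .
\end{equation}
Put $\zeta_1=\min\{1,\zeta\}$. Since $\delta(1+\zeta)\le1$ and $\gamma^{-2}=\tau/\zeta$,
\begin{equation}\label{eq:r}
r_t^2\le r_h^2\le2\tau(1-\delta)\le2\tau\zeta_1,\qquad \omega\le4\tau/\zeta_1 .
\end{equation}
Take $s=1/(4C_0)$ and suppose $2\tau\le s^2$. Lemma~\ref{lem:key} gives
$R(t)\le H/4+C\tau^2d$. The moment bound \eqref{eq:mom} below gives $D(t)\le Cr_t^2(H+d)$, so
$\omega D(t)\le C\tau^2(H+d)$. By \eqref{eq:lyap} and \eqref{eq:equiv}, there is a universal
$\tau_0>0$ such that \eqref{eq:goal} holds with $\cL_*=\cL$ whenever $\tau\le\tau_0$.

\emph{Step 3: $\tau_0<\tau\le2-\theta$.} Let $E(x,v)=U(x)+|v|^2/2$ and
$\cE(\mu)=\int E\dd\mu$. Convexity gives $E(z)/2\ge E(z/2)$, so $\int e^{E/2}\dd\pi\le4^d$. By
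Donsker--Varadhan, $0\le\cE(\mu)\le2H+3d$.

Let $(\hat X_t,\hat V_t)=Z_t-N_t$ be the step without noise, and put
$Q=\gamma\int_0^h\E|\hat V_t|^2\dd t$. Then $\E|\hat X_t-X_0|^2\le\tau Q$ by Cauchy--Schwarz,
and
\begin{align*}
\tfrac12\E|\hat V_h|^2&=\tfrac12\E|V_0|^2-\E\ip{\nabla U(X_0)}{\hat X_h-X_0}-Q,\\
\E U(\hat X_h)&\le\E U(X_0)+\E\ip{\nabla U(X_0)}{\hat X_h-X_0}+\tfrac\tau2Q .
\end{align*}
The noise is independent and centered, with $\E|N_t^X|^2\le r_t^2d\le4\zeta_1d$ and
$\E|N_h^V|^2\le2\zeta_1d$. Since $\nabla^2E\preceq I$, we obtain
\[
\cE(\mu K)\le\cE(\mu)-\tfrac\theta2Q+3\zeta_1d,\qquad D(t)\le2Q+4\zeta_1d .
\]
The inequality $\ip{\nabla U(X_0)}{Y_t-X_0}\le U(Y_t)-U(X_0)$ and smoothness give $R\le D/2$.
By \eqref{eq:r}, the last two terms of \eqref{eq:lyap} then total at most
$(1+\omega)\bar D\le18Q/\zeta_1+36d$. Hence $\cL_*=\cL+36\,\cE/(\theta\zeta_1)$ satisfies
\[
\cL_*(\mu K)\le\cL_*(\mu)-\tau H+(36+108/\theta)d .
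\]
Since $\rho\le2\zeta_1$ and $\tau>\tau_0$, both parts of \eqref{eq:goal} follow.

\emph{Step 4: conclusion.} By \eqref{eq:goal},
$\cL_*(\mu K)\le(1-c\rho)\cL_*(\mu)+C\tau^3d$, where we may take $c\le1/4$. Put
$\Gamma_n=e^{-c\rho n}\KL(\mu\|\pi)+\tau^2d$. Iterating this inequality, and then summing the
second part of \eqref{eq:goal}, gives for all $n\ge0$ and $j\ge1$
\begin{equation}\label{eq:final}
\cL_*(\mu_n)\le C\frac\tau\rho\Gamma_n,\qquad
\frac1j\sum_{k=n}^{n+j-1}\KL(\mu_k\|\pi)\le\frac{C\Gamma_n}{\rho j}+C\tau^2d .
\end{equation}

The averages $j^{-1}\sum_{k<j}\mu_k$ thus have bounded relative entropy and are tight. Since
$K$ is Feller, any limit point $\pi_h$ is stationary. Lower semicontinuity gives
$\KL(\pi_h\|\pi)\le C\tau^2d$. All the measures $K(z,\cdot)$ are mutually equivalent, so
Doob's theorem \cite{KS} gives uniqueness and convergence in total variation from every start.
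With (F2), this proves (i).

For (ii), the choice $j=M$ in \eqref{eq:final} bounds the fourth quantity. Next apply
\eqref{eq:equiv} to $\mu_n$. If $\gamma^2\ge\alpha$, then
$2\alpha F\le4\alpha\cL_*\le C\Gamma_n$. Otherwise
$2\alpha F\le2H\le2\gamma^2\cL_*\le C\Gamma_n$. This bounds the first quantity.

For the second, couple $X$ with its partner $Y$ and, conditionally on $X$, couple $V$
optimally with $V'\sim\varphi$. Then $(Y,V')\sim\pi$. The squared norm defining $\W_\gamma$ is
at most $\frac32(|x|^2+4|v|^2/\gamma^2)$, so
\[
\W_\gamma(\mu_n,\pi)^2\le\tfrac32(2F+8H_V/\gamma^2)\le12\cL_*(\mu_n)\le C(\tau/\rho)\Gamma_n .
\]

Finally, $\TV(\mu_n,\pi_h)$ is non-increasing in $n$. Hence
$\TV(\mu_n,\pi)\le\TV(\mu_k,\pi)+2\TV(\pi_h,\pi)$ for all $k\le n$. If $n<M$, take $k=0$.
Otherwise take the $k\in[n-M,n-1]$ with the least relative entropy. Since $\rho M\le3$, in both
cases $\KL(\mu_k\|\pi)\le C\Gamma_n$. Pinsker's inequality bounds the third quantity. \qed

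\subsubsection{Proof of Lemma~\ref{lem:ent}}
For $t>0$, the law of $Z_t$ is a Gaussian convolution with a finite second moment. It has
finite relative entropy and a smooth positive density $p_t$, with
$\nabla\log p_t(Z_t)=-\mathrm{Cov}(N_t)^{-1}\E[N_t|Z_t]$. Put $f_t=p_t/\pi$. Then
$\|\nabla\log f_t\|_{L^2(p_t)}$ is bounded on compact subsets of $(0,h]$. By It\^o's formula,
$\partial_tp_t+\dv(p_tu_t)=0$ in the sense of distributions, where
\[
u_t=\big(v,-\nabla U(x)\big)+\big(0,\,e_t-\gamma\nabla_v\log f_t\big),\qquad
e_t(Z_t)=\E[\nabla U(X_t)-\nabla U(X_0)\,|\,Z_t].
\]
We use the chain rule for entropy relative to a log-concave measure
\cite[Thm.~8.3.1, \S10.1.2, Thm.~10.4.9]{AGS}. It states that, along such a curve and on an
interval where $u_t$ and $\nabla\log f_t$ are bounded in $L^2(p_t)$, the function $H$ is
absolutely continuous with $H'=\int\ip{u_t}{\nabla\log f_t}p_t$ almost everywhere.

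The field $b=(v,-\nabla U(x))$ is divergence free and orthogonal to $\nabla\log\pi$. Its
contribution to $H'$ is therefore $\int\dv(p_tb)$, which vanishes because $p_tb$ and its
divergence are integrable. Put $\mathcal I=\int|\nabla_v\log f_t|^2p_t$. The Gaussian
logarithmic Sobolev inequality gives $\mathcal I\ge2H_V$, and $\|e_t\|_{L^2(p_t)}^2\le D$.
Hence
\[
H'\le-\gamma\mathcal I+\sqrt{D\mathcal I}\le-\frac\gamma2\mathcal I+\frac D{2\gamma}
\le-\gamma H_V+\frac D{2\gamma}.
\]
It remains to check continuity at $t=0$. The map $Z_0\mapsto Z_t-N_t$ differs from the
identity by an $\mathrm O(t)$-Lipschitz map. Adding independent noise increases entropy, so
$\cS(Z_t)\ge\cS(Z_t-N_t)\ge\cS(Z_0)-\mathrm O(t)$. Upper semicontinuity then gives
$\cS(Z_t)\to\cS(Z_0)$. The mean energy is continuous too, so $H(t)\to H(0)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:evi}}
\emph{Step 1: free flight.} Let $(X,V)$ have finite relative entropy, and let $Y$ be the
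partner of $X$. We claim that, as $s\downarrow0$,
\begin{equation}\label{eq:taylor}
\tfrac12\W_2(X+sV,\nu)^2\le F+sJ+\frac{s^2}2\big(2H_V+\cS(X)-\cS(Y)\big)+\mathrm o(s^2).
\end{equation}
Let $\Psi(A)=\frac12(\E|A|^2+\E|Y|^2-\W_2(A,\nu)^2)$. This is the maximum of $\E\ip A{Y'}$ over
couplings with $Y'\sim\nu$, and it is Lipschitz on $L^2$. Put
\[
m=\E[V|X],\qquad \tilde V=V-m,\qquad A_u=X+sm+u\tilde V\quad(0\le u\le s).
\]
For $u>0$, the vector $A_u$ has a density, and hence a partner $A_u^*$. We have
$\Psi(A_{u'})\ge\E\ip{A_{u'}}{A_u^*}$, with equality at $u'=u$. Thus
$\frac{\mathrm d}{\mathrm du}\Psi(A_u)=\E\ip{\tilde V}{A_u^*}$ for almost every $u$.

Conditionally on $X$, the vector $\tilde V$ is centered, and $A_u^*/u$ is the gradient of a
convex function of $\tilde V$. By (F1) and (F3),
\[
u^{-1}\E\ip{\tilde V}{A_u^*}\ge\cS(V|X)+\cS(A_u^*|X)-d\log u-c_d .
\]
Since $A_u^*\sim\nu$ is a function of $A_u$, data processing for the mutual information with
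$X$ gives
\[
\cS(Y)-\cS(A_u^*|X)\le\cS(A_u)-\cS(A_u|X)=\cS(A_u)-\cS(V|X)-d\log u<\infty .
\]
We also have $2\cS(V|X)-c_d=\E|V|^2-2H_V$. Combining these,
\[
\frac{\mathrm d}{\mathrm du}\Psi(A_u)\ge u\big(\E|V|^2-2H_V+\cS(Y)-\cS(A_u)\big).
\]
By upper semicontinuity, $\sup_{0<u\le s}\cS(A_u)\le\cS(X)+\mathrm o(1)$. Moreover
$\Psi(A_0)\ge\E\ip{X+sm}Y=\Psi(X)+s\E\ip VY$. Integrating over $u\in[0,s]$ and using
$A_s=X+sV$ proves \eqref{eq:taylor}.

\emph{Step 2: the numerical step.} By (F1), $t\mapsto Y_t$ is continuous in $L^2$, so $J$ and
$R$ are continuous. The curve $X_t$ is $C^1$ in $L^2$ with derivative $V_t$. The bound
$F(t')\le\frac12\E|X_{t'}-Y_t|^2$, and the same bound with $t$ and $t'$ exchanged, then show
that $F'=J$.

Fix $t<h$ and put $\Delta_s=X_{t+s}-X_t-sV_t$. Given the path up to time $t$, its mean is
$-\frac12r_s^2(\nabla U(X_0)+\gamma V_t)$, where $r_s^2=s^2+\mathrm O(s^3)$. Also
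$\E|\Delta_s|^2=\mathrm O(s^3)$. The partner of $X_t+sV_t$ is a function of $Z_t$, and it tends
to $Y_t$ in $L^2$. Coupling $X_{t+s}$ with this partner gives
\[
F(t+s)\le\tfrac12\W_2(X_t+sV_t,\nu)^2
-\frac{s^2}2\E\ip{X_t-Y_t}{\nabla U(X_0)+\gamma V_t}+\mathrm o(s^2).
\]
Insert \eqref{eq:taylor} and the identity $\cS(X_t)-\cS(Y_t)=\E[U(X_t)-U(Y_t)]-H_X(t)$. With
$\Theta=3H_V-H+R-\gamma J$, we obtain
\[
\int_0^s\big(J(t+u)-J(t)\big)\dd u\le\frac{s^2}2\Theta(t)+\mathrm o(s^2).
\]
So the lower right Dini derivative of $J$ is at most $\Theta(t)$ at every $t<h$.

The function $\Theta$ is bounded and upper semicontinuous, because $H$ is continuous and $H_X$
is lower semicontinuous. It is therefore a decreasing limit of continuous functions
$\Theta_j$. Each $J-\int_0^\cdot\Theta_j$ is continuous with non-positive lower right Dini
derivative, and so is non-increasing. Letting $j\to\infty$ gives $J(h)-J(0)\le\int_0^h\Theta$.
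Since $F'=J$, this is the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:key}}
The idea is that the second-order part of $U(T_r(x,\xi))-U(x)$ is nearly a divergence with
respect to $\pi$, so that its mean is controlled by relative entropy. We start with an
approximate integration by parts formula.

\begin{lemma}\label{lem:ibp}
Let $\Phi$ be $U$ or $|\cdot|^2/2$, let $m\propto e^{-\Phi}$, and let $\KL(Z\|m)\le H<\infty$.
For every differentiable $1$-Lipschitz $G:\R^d\to\R^d$ and $0<\lambda\le\frac12$,
\[
\big|\E[\ip{\nabla\Phi}{G}-\dv G](Z)\big|\le H/\lambda+\lambda\big(d+\tfrac12\E|G(Z)|^2\big).
\]
\end{lemma}
\begin{proof}
The map $z\mapsto z+\lambda G(z)$ is a bi-Lipschitz bijection. By change of variables, the
function $f(z)=\Phi(z)-\Phi(z+\lambda G(z))+\log\det(I+\lambda\nabla G(z))$ satisfies
$\int e^f\dd m=1$. Hence $\E f(Z)\le H$. The eigenvalues of $\lambda\nabla G$ have modulus at
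most $\lambda$, and $|\log(1+w)-w|\le|w|^2$ for complex $|w|\le\frac12$. Together with
$\nabla^2\Phi\preceq I$, this gives
$f\ge-\lambda(\ip{\nabla\Phi}G-\dv G)-\lambda^2(d+|G|^2/2)$. Apply this to $G$ and to $-G$.
\end{proof}

Taking $G=\nabla\Phi$ and $\lambda=\frac12$ shows that $\KL((X,\xi)\|\pi)\le H$ implies
\begin{equation}\label{eq:mom}
\E|\nabla U(X)|^2\le3(H+d),\qquad \E|\xi|^2\le3(H+d).
\end{equation}
Define $\Lambda_r(x,\xi)=U(T_r(x,\xi))-U(x)-r\ip{\nabla U(x)}\xi$.

\begin{lemma}\label{lem:leap}
Let $\KL((X,\xi)\|\pi)\le H<\infty$, $r>0$ and $r^2\le\lambda\le\frac12$. Then
\begin{equation}\label{eq:Lambda}
|\E\Lambda_r(X,\xi)|\le Cr^2(H/\lambda+\lambda d).
\end{equation}
Moreover, $X'=T_r(X,\xi)$ and $\xi'=-\xi+\frac r2(\nabla U(X)+\nabla U(X'))$ satisfy
\begin{equation}\label{eq:rev}
X=T_r(X',\xi'),\qquad \KL((X',\xi')\|\pi)\le C(H+r^4d).
\end{equation}
\end{lemma}
\begin{proof}
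Put $G_1=(\nabla U(T_r)-\nabla U(x))/r$ and $G_2=\nabla U(T_r)$, and let
$\ell_r=\ip\xi{G_1}-\ip{\nabla U(x)}{G_2}$. Differentiating in $r$ shows that
$\Lambda_r=\int_0^ru\,\ell_u\dd u$. The field $G_1$ is $1$-Lipschitz in $\xi$. The field $G_2$
is $1$-Lipschitz in $x$, because $0\preceq I-\frac{r^2}2\nabla^2U\preceq I$. Both are bounded
by $|\xi|+2|\nabla U(x)|$. Their divergences share the term $\Delta U(T_r)$, so
\[
\ell_r=\big[\ip\xi{G_1}-\dv_\xi G_1\big]-\big[\ip{\nabla U(x)}{G_2}-\dv_xG_2\big]
+\frac{r^2}2\tr\big(\nabla^2U(T_r)\nabla^2U(x)\big).
\]
Apply Lemma~\ref{lem:ibp} to the first bracket conditionally on $X$, and to the second
conditionally on $\xi$. Since $\pi$ is a product, both conditional relative entropies have
mean at most $H$. The trace lies in $[0,d]$. With \eqref{eq:mom}, we get
$|\E\ell_r|\le C(H/\lambda+\lambda d)$. The same bound holds for $\ell_u$ with $u\le r$, which
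proves \eqref{eq:Lambda}.

The identity $X=T_r(X',\xi')$ follows by substitution. The map $(X,\xi)\mapsto(X',\xi')$ is a
leapfrog step followed by a sign change. As a composition of three shears and a reflection, it
preserves differential entropy. The relative entropy therefore changes by the mean of
\[
U(X')-U(X)+\tfrac12|\xi'|^2-\tfrac12|\xi|^2=\Lambda_r-\frac{r^2}2\ell_r+\frac{r^4}8|G_1|^2 .
\]
The preceding bounds with $\lambda=r^2$ give \eqref{eq:rev}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $\xi'$ from Lemma~\ref{lem:leap}, and let $H'=\KL((X',\xi')\|\pi)\le C(H+r^4d)$. In
particular, $X'$ has a density. Put $G=\nabla U(Y)-\nabla U(X')$ and $\xi''=\xi'+\frac r2G$. By
\eqref{eq:rev}, $Y+X-X'=T_r(Y,\xi'')$. Convexity of $U$ at $X$ now gives
\[
\ip{\nabla U(X)}{Y-X'}\le U(X+Y-X')-U(X)=U(T_r(Y,\xi''))-U(T_r(X',\xi')).
\]
By the definition of $\Lambda_r$, the quantity to be bounded is therefore at most
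\begin{equation}\label{eq:four}
r\,\E\ip G{\xi'}+\frac{r^2}2\E\ip{\nabla U(Y)}G+\E\Lambda_r(Y,\xi'')-\E\Lambda_r(X',\xi').
\end{equation}
Both $Y$ and $G$ are functions of $X'$. By (F2), $\E|G|^2\le2H'$ and
$\E|\E[\xi'|X']|^2\le2H'$, so $|\E\ip G{\xi'}|\le2H'$. Since $Y\sim\nu$, the chain rule and
convexity of relative entropy give
\begin{align*}
\KL((Y,\xi'')\|\pi)&\le\E\,\KL(\mathrm{Law}(\xi''|X')\|\varphi)\\
&=\E\,\KL(\mathrm{Law}(\xi'|X')\|\varphi)+\frac r2\E\ip G{\xi'}+\frac{r^2}8\E|G|^2\le2H'.
\end{align*}
Choose $\lambda=r^2/s\in[r^2,\frac12]$. The first term of \eqref{eq:four} is at most $2sH'$. By
\eqref{eq:mom}, the second is at most $Cr^2\sqrt{dH'}\le Cr^2(H'/\lambda+\lambda d)$. By
\eqref{eq:Lambda}, the last two obey the same bound. The total is at most
$C(sH'+r^4d/s)\le C_0(sH+r^4d/s)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{sec:plower}
The scheme heats the stiff coordinates by a relative amount of order $\tau$, whatever the
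friction. We build a potential that turns this excess into a force on one weakly confined
coordinate. A coupling of this kind is used in \cite{CCLZ} for Heun's scheme.

\emph{Step 1: a virial estimate.} Let $\tau\le\frac14$, $(X,V)\sim\pi_h$ and $g=\nabla U(X)$.
Theorem~\ref{thm:main} with $\theta=1$ gives $\KL(\pi_h\|\pi)\le C\tau^2d$. The first two
moments of $X+V/\gamma$ are unchanged by a step, so \eqref{eq:sum} yields
\[
\E g=0,\qquad \E\ip gX=d+\tfrac\tau2\E|g|^2-\gamma^{-1}\E\ip gV .
\]
The mean of $U$ is also unchanged. By \eqref{eq:ula}, this means
$(1-\delta)\gamma^{-1}\E\ip gV=-\E\Lambda_{r_h}(X,\xi_h)$. By \eqref{eq:Lambda} with
$\lambda=2\tau$ and by \eqref{eq:r}, the right side has modulus at most $C(1-\delta)\tau^2d$.
Hence
\begin{equation}\label{eq:vir}
\E\ip gX\ge d+\tfrac\tau2\E|g|^2-C\tau^2d .
\end{equation}

\emph{Step 2: the potential.} Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on
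$[4,\infty)$. Put
\[
p(y)=\big(y_1|y|^2-\tfrac23y_1^3\big)\chi(|y|^2).
\]
This is a fixed smooth function of $(y_1,|y|^2)$ supported in $\{|y|\le2\}$. Its derivatives up
to order three thus have operator norms bounded independently of $d$. Also
$\partial_1p(y)=|y|^2$ for $|y|\le1$. For a small universal $s\in(0,1]$, chosen below, set
$L=\sqrt d/s$ and
\[
\Phi(w)=\tfrac12|w|^2+sL^2p(w/L),\qquad U(x)=\Phi(Ax),\qquad
A=\mathrm{diag}\big(\sqrt{2\alpha},2^{-1/2},\dots,2^{-1/2}\big).
\]
For small $s$ we have $\frac12I\preceq\nabla^2\Phi\preceq\frac32I$, and $\Phi$ has its minimum
$0$ at the origin. Since $\alpha\le\frac14$, Assumption~\ref{ass} holds with $\beta=1$.
Moreover $\Delta U\ge(d-1)/4\ge d/8$. The constants $C$ below do not depend on $s$.

\emph{Step 3: the shift of the mean.} Let $w=AX$. By Talagrand's inequality for $\Phi$, it can
be coupled with a vector $w^*$ of density proportional to $e^{-\Phi}$ so that
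$\E|w-w^*|^2\le C\tau^2d$. Write $[f]=\E f(w)-\E f(w^*)$.

Put $f_1(w)=\ip w{\nabla\Phi(w)}$, so that $f_1(Ax)=\ip x{\nabla U(x)}$. Integration by parts
gives $\E f_1(w^*)=d$ and $\int|\nabla U|^2\dd\nu=\int\Delta U\dd\nu\ge d/8$. By (F2),
$\E|g|^2\ge d/16$ for small $\tau$. So \eqref{eq:vir} gives
\[
[f_1]\ge\tau d/32-C\tau^2d .
\]
Now put $f_2(w)=L^2(\partial_1p)(w/L)$ and
\[
f(w)=f_1(w)-f_2(w)=\big(|w|^2-f_2(w)\big)+sL\ip w{(\nabla p)(w/L)} .
\]
The first term vanishes for $|w|\le L$, and its Hessian is bounded by $C$. The second has zero
gradient at the origin, and its Hessian is bounded by $Cs$. Hence $\|\nabla^2f\|\le C$ and
$|\nabla f(w)|\le Cs(|w|+|w|^2/\sqrt d)$.

Integration by parts and $f_1(w)\ge|w|^2/2$ give $\E|w^*|^{j+2}\le2(d+j)\E|w^*|^j$ for $j=0,2$.
Thus $\E|\nabla f(w^*)|^2\le Cs^2d$. Taylor's formula at $w^*$ gives
$|[f]|\le C(s+\tau)\tau d$. We now fix $s$ small enough that $[f_2]\ge\tau d/64$ for all
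$\tau\le s$.

The force has mean zero under both $\pi_h$ and $\pi$, so $[\partial_1\Phi]=0$. Since
$\partial_1\Phi=w_1+sf_2/L$, we get $|[w_1]|\ge s^2\tau\sqrt d/64$. As
$x_1=w_1/\sqrt{2\alpha}$, the theorem holds with $c_0=s^2/100$. The entropy bound follows from
Theorem~\ref{thm:main}(i). \qed

\subsection{Complexity Analysis (Proof of Theorem~\ref{thm:compl})}\label{sec:pcompl}
In normalized units, $1/\rho=\max\{1,\alpha/\gamma^2\}\,\kappa/\tau$. For the upper bound,
apply Theorem~\ref{thm:main}(ii) with $\theta=1$ and $\tau=c\epsilon/\sqrt d$, where $c$ is
small enough that the bias term is at most $\epsilon^2/2$. Since $H_0\ge2\epsilon^2$, the other
term is at most $\epsilon^2/2$ for $n\ge C\rho^{-1}\log(H_0/\epsilon^2)$.

For the lower bound, take $\kappa_0=28/c_0$ and fix any $h$ with $n_*<\infty$. It suffices to
show that $\tau\le C\epsilon/\sqrt d$ and $n_*\ge(8\rho)^{-1}\log(H_0/\epsilon^2)$.

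\emph{Step 1: Gaussian targets.} For $U=\lambda|x|^2/2$, each step multiplies the mean of the
first position--velocity pair by
\[
S=\begin{pmatrix}1-s&(1-\delta)/\gamma\\-(1-\delta)\lambda/\gamma&\delta\end{pmatrix},\qquad
s=\frac{\lambda r_h^2}2\in[0,(1-\delta)\lambda\tau].
\]
Its eigenvalues $z,z'$ satisfy
\begin{equation}\label{eq:char}
(1-z)(1-z')=(1-\delta)\lambda\tau,\qquad
zz'=\det S=\delta+\frac{\lambda\tau}\zeta\int_0^\zeta te^{-t}\dd t .
\end{equation}
The eigenvalue $z$ has an eigenvector $(1,u)$. The two rows of $S$ give $z\ne\delta$ and
$u^2=-\lambda(z-1+s)/(z-\delta)$.

Let $\mu$ be $\pi$ translated by $\mathrm{Re}[w(1,u)]$ in the first pair, where
$w\in\mathbb C$ and $|w|^2=2H_0/(\lambda+|u|^2)$. Then $\KL(\mu\|\pi)\le H_0$. For any given
$n$, we can choose the phase of $w$ so that the mean position after $n$ steps is $|w||z|^n$.
Hence, for $\lambda\in\{\alpha,1\}$,
\begin{equation}\label{eq:gauss}
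\frac{2\alpha H_0}{\lambda+|u|^2}\,|z|^{2n}\le\epsilon^2\qquad\text{for all }n\ge n_* .
\end{equation}

\emph{Step 2: the step size.} Take $\lambda=1$. By \eqref{eq:gauss}, both eigenvalues lie in
the closed unit disc. If $\zeta\ge1$, the first identity in \eqref{eq:char} gives
$\tau\le4/(1-e^{-1})<7$. If $\zeta\le1$, the second gives $\tau\zeta/(2e)\le1-\delta\le\zeta$,
so again $\tau<7$.

Put $\beta'=c_0/7$. Then $\beta'\ge4\alpha$ and $\beta'\tau\le c_0$. The potential of
Theorem~\ref{thm:lower} for $(\alpha,\beta')$ also satisfies Assumption~\ref{ass} for
$(\alpha,1)$. Start its chain from $\pi$ and let $n\to\infty$. By Theorem~\ref{thm:main}(i) and
lower semicontinuity of $\W_2$, we get $c_0\beta'\tau\sqrt d\le\epsilon$. This is the first
claim.

\emph{Step 3: the rate.} Take $\lambda=\alpha$, and note that
$\alpha\tau\le7/\kappa_0\le\frac14$. Let $z$ be an eigenvalue with the largest real part. Then
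\[
\mathrm{Re}\,z'\le\tfrac12(1-s+\delta)\le\mathrm{Re}\,z,\qquad 1-s\ge\delta .
\]
So $z$ is at least as close to $1-s$ as to $\delta$, which gives $|u|^2\le\alpha$. Also
$|1-z'|\ge(1-\delta)/2$, so $|1-z|\le2\alpha\tau$ by \eqref{eq:char}. Since the trace is
positive, $|z|\ge|z'|$, and so $|z|^2\ge zz'\ge\delta$. Thus
$|z|\ge\max\{1-2\alpha\tau,e^{-\zeta/2}\}\ge e^{-4\rho}$. Now \eqref{eq:gauss} gives
$H_0e^{-8\rho n_*}\le\epsilon^2$, which is the second claim. \qed

\end{document}
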